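# Bounds on the Optimal Value in Subgradient Optimization with an Unknown Metric

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The speed of a subgradient method depends on how the variables are scaled, and a good scaling is seldom known. We consider the minimization of a convex function over a given convex and compact set in $\Re^n$. We assume only that *some* Euclidean norm, not disclosed to the method, makes both the global Lipschitz constant and the radius of the set at most one. If this norm were known, the ergodic lower bound of Larsson, Patriksson, and Strömberg (1996) would certify the accuracy $\varepsilon$ after $\lceil\varepsilon^{-2}\rceil$ subgradient evaluations. We determine how many evaluations are needed when it is unknown, in the worst case over feasible sets.

For deterministic methods the answer is of order $\sqrt n/\varepsilon$, up to a factor $\sqrt{\ln n}$, whenever $\sqrt{\ln n/n}\le\varepsilon\le1/\ln n$. For randomized methods it is $n^{1/3}$, up to logarithmic factors, at the accuracy $\varepsilon=1/\ln n$. Randomization thus saves a power of the dimension, although all evaluations are exact. The best bound that is independent of the dimension is $e^{\pi/\varepsilon}$, up to a power of $\varepsilon$. Each of the three upper estimates is attained by a procedure that also delivers a valid lower bound on the optimal value.

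## 2 A Complexity Result in Subgradient Optimization

Let $f:\Re^n\mapsto\Re$ be convex, and let $X\subset\Re^n$ be nonempty, convex, and compact. We study the program

$$[\mathrm P]\qquad f^*=\min_{x\in X}f(x).$$

An *evaluation* at $y\in\Re^n$ returns $f(y)$ and some $\gamma(y)\in\partial f(y)$, and hence the linearization $f(y)+\gamma(y)^\top(x-y)$. The minimum over $X$ of any convex combination of linearizations is a lower bound on $f^*$. By the minimax theorem, the best such bound is the minimum over $X$ of their maximum. A *certificate of accuracy* $\varepsilon$ consists of such a bound $\mathtt{LBD}$ and a value $\mathtt{UBD}=f(\hat x)$, $\hat x\in X$, with $\mathtt{UBD}-\mathtt{LBD}\le\varepsilon$.

We write $\|\cdot\|$ for the standard Euclidean norm and the induced matrix norm, and $\|x\|_H=(x^\top Hx)^{1/2}$.

**Definition 1.** *(Well scalable program.)* The program [P] is well scalable if there are a positive definite matrix $H$ and a point $c$ such that

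$$\|x-c\|_H\le1\quad\forall x\in X,\qquad\|\gamma\|_{H^{-1}}\le1\quad\forall\gamma\in\partial f(y),\ y\in\Re^n.\tag{1}$$

Every program with a globally Lipschitz objective becomes well scalable when $f$ is divided by a suitable constant. In effect, we measure the accuracy relative to the smallest product of Lipschitz constant and radius that a linear change of variables can achieve.

Larsson et al. (1996) prove that the ergodic averages of the linearizations generated by a subgradient scheme give convergent lower bounds. The following quantitative version is standard (cf. Nemirovski and Yudin, 1983, and Nesterov, 2009).

**Proposition 2.** *Let (1) hold. Perform $t$ iterations of the projected subgradient method in the metric $H$, with step length $t^{-1/2}$, starting from the projection of $c$ onto $X$. Then the best iterate and the average of the linearizations form a certificate of accuracy $t^{-1/2}$.*

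Neither the averaging nor the minimization over $X$ involves $H$; the metric is used only to select the iterates. For smooth objectives it is not needed even there, since the Frank–Wolfe method is affinely invariant (e.g., Jaggi, 2013).

In the nonsmooth case one tries to learn the metric. Space dilation and cutting plane methods do so (Shor, 1985; for certificates, see Nemirovski et al., 2010), but their standard guarantees grow at least linearly with $n$. The adaptive methods of McMahan and Streeter (2010) and Duchi et al. (2011) compete with the best metric in a given family, for special feasible sets such as boxes. The recent complexity results of Bullins et al. (2026) and Loginov et al. (2026) allow the Lipschitz norm to differ from the norm defining $X$, but both norms are specified in advance.

For the classical problem classes on norm balls, randomization gives essentially no gain (Nemirovski and Yudin, 1983; Braun et al., 2017). It does help when the terms of a finite sum are evaluated separately (Woodworth and Srebro, 2016), which is not the case here.

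In our model a *method* knows $X$ and $\varepsilon$, but not $f$, $H$, or $c$. It may evaluate anywhere in $\Re^n$, and only evaluations are counted. Let $N_{\rm det}(n,\varepsilon)$ be the least $N$ such that, for every $X\subset\Re^n$, some deterministic method finds $\hat x\in X$ with $f(\hat x)\le f^*+\varepsilon$ within $N$ evaluations, for every well scalable program on $X$ and every choice of subgradients. Define $N_{\rm ran}(n,\varepsilon)$ likewise for randomized methods with success probability at least $2/3$.

The next theorem is our main result. Throughout, $C$ denotes an absolute constant.

**Theorem 3.** *Let $n\ge2$ and $0<\varepsilon\le1$.*

*(a) $N_{\rm det}(n,\varepsilon)\le5\sqrt n/\varepsilon+1$. If $\sqrt{\ln n/n}\le\varepsilon\le1/\ln n$, then*

$$N_{\rm det}(n,\varepsilon)\ge\left\lfloor10^{-4}\varepsilon^{-1}\sqrt{n/\ln n}\right\rfloor.$$

*(b) $N_{\rm ran}(n,\varepsilon)\le Cn^{1/3}\varepsilon^{-10/3}$. If $\varepsilon\le1/\ln n$, then*

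$$N_{\rm ran}(n,\varepsilon)\ge\left\lfloor(10^{-4}n/\ln n)^{1/3}\right\rfloor.$$

*(c) The dimension-free complexities satisfy*

$$e^{\pi/\varepsilon-3\pi}-1\le\sup_nN_{\rm ran}(n,\varepsilon)\le\sup_nN_{\rm det}(n,\varepsilon)\le C\varepsilon^{-7}e^{\pi/\varepsilon}.$$

*The three upper estimates remain valid if the method must also return a certificate of accuracy $\varepsilon$.*

The upper estimates are proved in Section 3 and the lower ones in Section 4.

## 3 Three Lower Bounding Procedures

We may assume that $X$ has nonempty interior. Otherwise we restrict $f$ to the affine hull of $X$ and replace $c$ by its $H$-projection onto that hull; a singleton $X$ is trivial. We then choose coordinates in which the ellipsoid of least volume containing $X$ is the unit ball. This choice depends only on $X$.

**Lemma 4.** *In these coordinates $0\in X$, and every $H$ satisfying (1) has $\operatorname{tr}H\le n$.*

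*Proof.* By the theorem of John (1948), there are unit vectors $p_i\in X$ and weights $w_i\ge0$ with $\sum w_ip_i=0$ and $\sum w_ip_ip_i^\top=I$. Thus $\sum w_i=n$, $0\in X$, and

$$\operatorname{tr}H=\sum w_i\|p_i\|_H^2=\sum w_i\|p_i-c\|_H^2-n\|c\|_H^2\le n.\qquad\square$$

The first procedure modifies the centre of gravity method of Levin (1965) and Newman (1965). Volume is replaced by a Gaussian measure, which is tilted so that its centroid is feasible.

**Definition 5.** *(Centroid procedure.)* Let $\mu=N(0,\sigma^2I)$, where $\sigma^2=\varepsilon/(2\sqrt n)$, and let $K_0=\Re^n$. For $t=0,1,\ldots$, let $p^t$ maximize the concave function

$$\psi_t(p)=\min_{x\in X}p^\top x-\ln\int_{K_t}e^{p^\top x}\,d\mu(x).$$

Let $x^t$ be the mean of the probability measure $\mu_t$ on $K_t$ that is proportional to $e^{(p^t)^\top x}d\mu(x)$. Evaluate at $x^t$, and set

$$K_{t+1}=\{x\in K_t\mid\gamma(x^t)^\top(x-x^t)\le0\}.$$

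Stop when the best objective value and the best lower bound given by the linearizations differ by at most $\varepsilon$.

The analysis uses two classical inequalities. A halfspace containing the mean of a log-concave density has probability at least $1/e$ (e.g., Lovász and Vempala, 2007). Under a centred Gaussian measure, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).

**Theorem 6.** *If* [P] *is well scalable, then the centroid procedure is well defined, its iterates lie in $X$, and it stops after at most $5\sqrt n/\varepsilon+1$ evaluations.*

*Proof.* Suppose that the procedure has not stopped after $t$ evaluations. Let $\bar x$ minimize the maximum of the linearizations over $X$, with $\bar x=0$ if $t=0$. Then $\gamma(x^s)^\top(\bar x-x^s)<-\varepsilon$ for all $s<t$. In particular these subgradients are nonzero, and $\bar x+D\subseteq K_t$, where

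$$D=\{v\mid|\gamma(x^s)^\top v|\le\varepsilon,\ s<t\}.$$

Consequently,

$$\psi_t(p)\le-\ln\int_{\bar x+D}e^{p^\top(x-\bar x)}\,d\mu(x).\tag{2}$$

Since $D$ is a neighbourhood of the origin, the right-hand side tends to $-\infty$ as $\|p\|\to\infty$, so $p^t$ exists. The optimality condition for $p^t$ states that $x^t$ is a supergradient of $p\mapsto\min_{x\in X}p^\top x$. Hence $x^t\in X$.

Each $\mu_s$ is log-concave, so $\mu_s(K_{s+1})\le1-1/e$ and

$$\max\psi_{s+1}\ge\psi_{s+1}(p^s)=\max\psi_s-\ln\mu_s(K_{s+1})\ge\max\psi_s+0.458.$$

As $\psi_0(0)=0$, it follows that $\max\psi_t\ge0.458\,t$.

To bound $\psi_t$ from above, pair the points $\bar x\pm v$ in (2). Since $D=-D$ and $\|\bar x\|\le1$, the integral is at least $e^{-1/(2\sigma^2)}\mu(D)$. Let $\nu=N(0,S)$, where $S^{-1}=\sigma^{-2}I+4\varepsilon^{-2}H$. By Lemma 4,

$$\frac{d\nu}{d\mu}\le\det(I+4\sigma^2\varepsilon^{-2}H)^{1/2}\le e^{2\sigma^2n/\varepsilon^2}.$$

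By (1), every subgradient satisfies $\gamma^\top S\gamma\le\varepsilon^2/4$. Each slab defining $D$ therefore has $\nu$-probability at least $0.954$, and $\nu(D)\ge0.954^t$. Altogether,

$$0.458\,t\le\frac1{2\sigma^2}+\frac{2\sigma^2n}{\varepsilon^2}+0.048\,t=\frac{2\sqrt n}\varepsilon+0.048\,t,$$

which gives $t\le5\sqrt n/\varepsilon$. □

The second procedure exploits the fact that averaging independent subgradients reduces the error in every Euclidean norm, including the unknown one. It combines the accelerated scheme of Nesterov (2005) with randomized smoothing, as in Duchi et al. (2012). The exponent $1/3$ is familiar from parallel optimization, where it counts rounds of polynomially many evaluations (Nemirovski, 1994; Bubeck et al., 2019). Here it counts all evaluations, and it arises from a smoothness inequality that involves both the known and the unknown norm.

**Definition 7.** *(Randomized ergodic procedure.)* Fix $\sigma>0$ and positive integers $m$ and $T$. Put $\beta=2\sqrt T/\sigma$, $A_t=t(t+1)/2$, and $x^0=z^0=0$. For $t=1,\ldots,T$, let $\tau_t=t/A_t$ and

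$$y^t=(1-\tau_t)x^{t-1}+\tau_tz^{t-1}.$$

Let $\ell_t$ be the average of the linearizations at $m$ independent points drawn from $N(y^t,\sigma^2I)$, and set

$$z^t=\arg\min_{x\in X}\Big\{\frac\beta2\|x\|^2+\sum_{s=1}^ts\,\ell_s(x)\Big\},\qquad x^t=(1-\tau_t)x^{t-1}+\tau_tz^t.\tag{3}$$

The ergodic lower bound is $f_T^*=\min_{x\in X}A_T^{-1}\sum_{t=1}^Tt\,\ell_t(x)$.

**Theorem 8.** *The inequality $f_T^*\le f^*$ holds for every outcome. If* [P] *is well scalable, then*

$$\mathbb E\,[f(x^T)-f_T^*]\le\sigma\sqrt n+\frac2{\sqrt m}+\frac4{\sigma T^{3/2}}.\tag{4}$$

*Proof.* The first claim holds since each $\ell_t$ underestimates $f$.

Let $F(x)=\mathbb Ef(x+\sigma\xi)$, with $\xi\sim N(0,I)$. Then $F$ is convex, $F\ge f$, and $\nabla F(x)=\mathbb E\gamma(x+\sigma\xi)$. The densities of $N(x,\sigma^2I)$ and $N(y,\sigma^2I)$ have $L_1$ distance at most $\|x-y\|/\sigma$. Thus (1) gives $\|\nabla F(x)-\nabla F(y)\|_{H^{-1}}\le\|x-y\|/\sigma$, and by integration,

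$$F(x)\le F(y)+\nabla F(y)^\top(x-y)+\frac1{2\sigma}\|x-y\|\,\|x-y\|_H.\tag{5}$$

Let $L_t$ be the linearization of $F$ at $y^t$, and put $d_t=\|z^t-z^{t-1}\|$. We have $x^t-y^t=\tau_t(z^t-z^{t-1})$, $\|z^t-z^{t-1}\|_H\le2$, and $A_t\tau_t^2\le2$. By (5) and $L_t\le F$,

$$A_tF(x^t)\le A_{t-1}F(x^{t-1})+t\,L_t(z^t)+2d_t/\sigma.$$

Let $\phi_t$ be the minimal value in (3), with $\phi_0=0$. Strong convexity yields

$$\phi_t\ge\phi_{t-1}+\beta d_t^2/2+t\,\ell_t(z^t).$$

Subtract this inequality from the previous one and sum over $t$. Using $2d_t/\sigma-\beta d_t^2/2\le2/(\beta\sigma^2)$ and $\phi_T\le A_Tf_T^*+\beta/2$, we obtain

$$A_T\big(F(x^T)-f_T^*\big)\le\frac{2\sqrt T}\sigma+\sum_{t=1}^Tt\,\big(L_t(z^t)-\ell_t(z^t)\big).\tag{6}$$

Since $\|z^t-y^t\|_H\le2$,

$$L_t(z^t)-\ell_t(z^t)\le F(y^t)-\ell_t(y^t)+2\|\nabla F(y^t)-\nabla\ell_t\|_{H^{-1}}.$$

Condition on $y^t$. By (1) and Lemma 4, the expectation of $F(y^t)-\ell_t(y^t)$ is

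$$\sigma\,\mathbb E\,\gamma(y^t+\sigma\xi)^\top\xi\le\sigma\,\mathbb E\|\xi\|_H\le\sigma\sqrt n.$$

Further, $\nabla\ell_t$ is the average of $m$ independent vectors with mean $\nabla F(y^t)$ and $H^{-1}$-norm at most one, so $\mathbb E\|\nabla F(y^t)-\nabla\ell_t\|_{H^{-1}}\le m^{-1/2}$. Dividing (6) by $A_T\ge T^2/2$ gives (4). □

The third procedure is of the double oracle type (McMahan et al., 2003), with the restricted problems treated by an ergodic subgradient scheme. Assos et al. (2023) analyse double oracle methods through triangular patterns. The constant $\pi$ enters as in the margin bound for half-intervals of Forster et al. (2003).

**Definition 9.** *(Dimension-free ergodic procedure.)* Put

$$\delta=\varepsilon^2/4,\qquad m=\lceil e^{1+\pi+\pi/\varepsilon}\rceil,\qquad M=m\lceil2/\delta\rceil,\qquad J=\lceil2\delta^{-2}\ln M\rceil,$$

and choose $y^1\in X$. In round $i=1,\ldots,M$, evaluate at the points $x^s=\sum_{j\le i}w_j^sy^j$, $s=1,\ldots,J$, where the convexity weights are

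$$w_j^s\propto\exp\Big(-\sqrt{2\ln i/J}\ \sum_{r<s}\gamma(x^r)^\top y^j\Big).$$

Let $\ell_i$ be the average of the $J$ linearizations of this round, and let $y^{i+1}$ minimize $\max_{j\le i}\ell_j$ over $X$.

We use two standard facts. With $i$ alternatives whose losses differ by at most $2$ in each step, the above weights have regret at most $\sqrt{2J\ln i}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$ (Hilbert's inequality; see Montgomery and Vaughan, 1974).

**Theorem 10.** *If* [P] *is well scalable, then the procedure of Definition 9 yields a certificate of accuracy $\varepsilon$ after $MJ\le C\varepsilon^{-7}e^{\pi/\varepsilon}$ evaluations.*

*Proof.* Let $\mathtt{UBD}$ be the best value found, and let $\mathtt{LBD}=\min_{x\in X}\max_{i\le M}\ell_i(x)$. The regret bound and the choice of the points $y^j$ give

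$$\ell_i(y^j)\ge\mathtt{UBD}-\delta\quad(j\le i),\qquad\ell_i(y^j)\le\mathtt{LBD}\quad(j>i).$$

By (1), all the numbers $\ell_i(c)$ lie in $[f(c)-2,f(c)]$. Hence $m$ of them lie in an interval of length $\delta$. Retain the corresponding indices and renumber them $1,\ldots,m$, in order.

Put $a_i=H^{-1/2}\nabla\ell_i$ and $b_j=H^{1/2}(y^j-c)$. These vectors have norm at most one, and $\ell_i(y^j)=\ell_i(c)+a_i^\top b_j$. For $i>j$, therefore,

$$a_i^\top b_j-a_j^\top b_i\ge\mathtt{UBD}-\mathtt{LBD}-2\delta.$$

Divide by $i-j$ and sum. Hilbert's inequality, applied in each coordinate, yields

$$(\mathtt{UBD}-\mathtt{LBD}-2\delta)\sum_{i>j}\frac1{i-j}\le\sum_{i\ne j}\frac{a_i^\top b_j}{i-j}\le\pi m.$$

The sum on the left is at least $m(\ln m-1)\ge\pi m(1+\varepsilon)/\varepsilon$. Thus $\mathtt{UBD}-\mathtt{LBD}\le\varepsilon^2/2+\varepsilon/(1+\varepsilon)\le\varepsilon$. □

## 4 Programs that Conceal their Metric

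The feasible set will be generated by the paths of a tree. Each path admits a good metric, which depends on that path, and an evaluation will disclose only one new node.

Let $n\ge2$ and $T\ge1$ be integers, put

$$\lambda=\sqrt{\ln n/n},\qquad\eta=16\lambda\sqrt T,\qquad\rho=\eta\sqrt T,$$

and assume that $\eta\le1/4$. This implies that $T\le n$ and $\ln n\ge10$. Consider a rooted tree of depth $T$ in which each inner node has $n^2$ children. A *path* runs from a child of the root to a leaf.

**Lemma 11.** *Vectors $u_v\in\Re^n$ can be assigned to the nonroot nodes so that the following hold.*

*(i) If the columns of $U$ are the vectors of the nodes in a union of two paths, then $\|U^\top U-I\|\le\eta$.*

*(ii) For every inner node and every unit vector $x$, the average of $(u_v^\top x)^2$ over its children $v$ is at most $16\lambda^2$, and fewer than $n$ of its children satisfy $|u_v^\top x|>4\lambda$.*

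*Proof.* Draw the vectors independently from $N(0,I/n)$. The singular values of a matrix with $k\le n$ such columns lie within $\sqrt{k/n}+s$ of one, except with probability at most $2e^{-ns^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Apply this with $k\le2T$ and $s=3\lambda\sqrt T$ to the $n^{4T}$ pairs of paths. Except with probability at most $2n^{-T/2}$, all the singular values are within $\eta/4$ of one, which gives (i).

Next apply it with $k=n$ and $s=3\sqrt{\ln n}$ to all sets of $n$ siblings, of which there are at most $n^{4n}$. Except with probability at most $2n^{-n/2}$, all these matrices have norm at most $4\sqrt{\ln n}$. Then $\sum(u_v^\top x)^2\le16n\lambda^2$ over any $n$ siblings, which gives both claims in (ii). The two failure probabilities sum to less than one. □

Fix such an assignment. For a path $\omega$ put $y_\omega=-\sum_{v\in\omega}u_v$, and define

$$X=\operatorname{conv}\{\,y_\omega+z\mid\omega\text{ is a path},\ \|z\|\le\rho\,\}.\tag{7}$$

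By (i), $\|x\|\le2\sqrt T$ on $X$. The method may know the whole tree and all its vectors.

The next lemma constructs the metric of a path. It uses the classical square root factorization of the triangular matrix of ones (cf. Bennett, 1977).

**Lemma 12.** *Let $u_1,\ldots,u_T$ be the vectors along a path. Let $f$ be a supremum of linear functions of the form $(u_t+e)^\top x$, with $\|e\|\le\kappa$. Then the program of minimizing $f/\Gamma$ over the set (7) is well scalable, where*

$$\Gamma=\pi^{-1}\ln T+2+3\rho+2\kappa\sqrt T.$$

*Proof.* Consider a generating point $x=y_\omega+z$ of $X$, where $\omega$ shares exactly $j$ nodes with the given path. By Lemma 11(i),

$$(u_t+e)^\top x=-\mathbf 1_{\{t\le j\}}+r_t+u_t^\top z+e^\top x,\tag{8}$$

where the vector $r\in\Re^T$ depends on $\omega$ and satisfies $\|r\|\le\eta\sqrt T=\rho$.

Each of the four terms in (8) is an inner product of a vector depending only on $(t,e)$ with a vector depending only on $(\omega,z)$. For the last three terms, the products of the largest norms are at most $\rho$, $2\rho$, and $2\kappa\sqrt T$, respectively.

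For the first term, let $q_k=4^{-k}\binom{2k}k$ for $k\ge0$, and $q_k=0$ for $k<0$. These are the Taylor coefficients of $(1-s)^{-1/2}$, so

$$\mathbf 1_{\{t\le j\}}=\sum_{i=1}^Tq_{i-t}\,q_{j-i}.$$

Since $q_k^2\le1/(\pi k)$ for $k\ge1$, the product of the largest norms is at most $\sum_{k=0}^{T-1}q_k^2<\pi^{-1}\ln T+2$.

Rescale each factorization so that its two norm bounds are equal, and concatenate the four. This gives a number $\Gamma_0<\Gamma$ and vectors with

$$(u_t+e)^\top x=a_{t,e}^\top b_{\omega,z},\qquad\|a_{t,e}\|^2\le\Gamma_0,\qquad\|b_{\omega,z}\|^2\le\Gamma_0.$$

The generating points span $\Re^n$. Hence, for every $x\in\Re^n$, the linear system $a_{t,e}^\top b=(u_t+e)^\top x$, taken over all $(t,e)$, has a solution $b$. Its solution of least norm is a linear function $Bx$ of $x$. We have $\|Bx\|^2\le\Gamma_0$ on $X$, and $|(u_t+e)^\top x|\le\sqrt{\Gamma_0}\,\|Bx\|$ everywhere.

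Take $c=0$ and $H=B^\top B/\Gamma+\zeta I$, with $\zeta>0$ sufficiently small. Then $\|x\|_H\le1$ on $X$, and $f/\Gamma$ has Lipschitz constant at most one in the norm $\|\cdot\|_H$. □

Against deterministic methods we adapt the orthogonality argument of Nemirovski and Yudin (1983). The additional requirement is that the subgradients remain close to a path of the tree.

**Theorem 13.** *If $\eta\le1/4$ and $\varepsilon\,(\pi^{-1}\ln T+2+4\rho)<1-2\eta$, then $N_{\rm det}(n,\varepsilon)\ge T$.*

*Proof.* Let a method for the set (7) evaluate at $x^1,\ldots,x^{T-1}$ and return $x^T$. We construct a path as the method proceeds, starting at the root with $w_0=0$.

When $x^t$ has been chosen, let $P_t$ be the orthogonal projection onto

$$L_t=\operatorname{span}\{x^1,\ldots,x^t,u_1,\ldots,u_{t-1}\},$$

and let $\hat w=w_{t-1}/\|w_{t-1}\|$, with $\hat w=0$ if $w_{t-1}=0$. Since $\dim L_t\le2T$, Lemma 11(ii) shows that the current node has a child whose vector $u_t$ satisfies

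$$\|P_tu_t\|^2+2T(\hat w^\top u_t)^2\le64\lambda^2T.\tag{9}$$

Move to this child, and put $g_t=u_t-P_tu_t$ and $w_t=w_{t-1}+P_tu_t$. Answer with the value $\max_{s\le t}g_s^\top x^t$ and with the vector $g_s$ of the smallest maximizing index.

Let $f(x)=\max_{t\le T}g_t^\top x$. Since $g_s^\top x^t=0$ for $s\ge t$, all the answers are correct for $f$, and $f(x^T)\ge0$.

By (9), $\|P_tu_t\|\le\eta/2$ and $|\hat w^\top u_t|\le6\lambda$. As $w_{t-1}\in L_t$,

$$\|w_t\|^2\le\|w_{t-1}\|^2+12\lambda\|w_{t-1}\|+64\lambda^2T.$$

Induction gives $\|w_t\|^2\le256\lambda^2Tt$, and so $\|w_T\|\le\rho$. Therefore the point $-\sum_tg_t=-\sum_tu_t+w_T$ belongs to $X$.

The vectors $g_t$ are mutually orthogonal, because $g_s\in L_t$ for $s<t$. It follows that

$$f^*\le-\min_t\|g_t\|^2\le-(1-\eta-\eta^2/4)\le-(1-2\eta).$$

Apply Lemma 12 with $\kappa=\eta/2$, so that $\Gamma=\pi^{-1}\ln T+2+4\rho$. This number is fixed in advance, so the construction may be carried out with all answers divided by $\Gamma$. The method then has error at least $(1-2\eta)/\Gamma>\varepsilon$ on a well scalable program. □

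Against randomized methods the path must be chosen beforehand. Its later nodes are then concealed by decreasing offsets, in the manner of Nemirovski (1994).

**Theorem 14.** *Let $\delta=\lambda T^{3/2}\le1/100$. If $\varepsilon\,(\pi^{-1}\ln T+3)<1-40\delta$, then $N_{\rm ran}(n,\varepsilon)\ge T$.*

*Proof.* Note that $\eta\le\rho\le16\delta<1/4$. Choose a path $\omega$ uniformly at random, with vectors $u_1,\ldots,u_T$, and let

$$f=\max_{t\le T}h_t,\qquad h_t(x)=u_t^\top x+8\lambda(T-t)\|x\|.$$

The subgradient returned is $u_t+8\lambda(T-t)x/\|x\|$ for the smallest maximizing index $t$, where $x/\|x\|=0$ at the origin. Lemma 12 applies with $\kappa=8\lambda T$, and $\Gamma\le\pi^{-1}\ln T+3$. By (8),

$$f^*\le f(y_\omega)\le-1+\rho+16\delta\le-1+32\delta.$$

Let a method evaluate $f/\Gamma$ at $x^1,\ldots,x^{T-1}$ and return $x^T\in X$. First run it with evaluation number $s$ answered from $\max_{t\le s}h_t/\Gamma$. Then $x^s$ depends only on the random choices of the method and the first $s-1$ nodes of $\omega$. Given its predecessors, each node is uniformly distributed among $n^2$ siblings. By Lemma 11(ii), the event

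$$|u_t^\top x^s|\le4\lambda\|x^s\|\qquad\text{for all }s\le t\le T$$

has probability at least $1-T^2/n>2/3$.

On this event $h_t(x^s)\le h_s(x^s)$ for all $t>s$, so the run coincides with the run on $f/\Gamma$. Moreover, $f(x^T)\ge u_T^\top x^T\ge-8\delta$. The error is then at least $(1-40\delta)/\Gamma>\varepsilon$. By averaging, there is a fixed path for which the method fails with probability greater than $2/3$. □

*Proof of Theorem 3.* The upper estimates in (a) and (c) are Theorems 6 and 10. For (b), apply Theorem 8 with

$$\sigma=\frac{\varepsilon}{9\sqrt n},\qquad m=\lceil324\,\varepsilon^{-2}\rceil,\qquad T=\lceil(324\sqrt n\,\varepsilon^{-2})^{2/3}\rceil.$$

The gap is nonnegative and has expectation at most $\varepsilon/3$, so it is at most $\varepsilon$ with probability at least $2/3$. The number of evaluations is $mT+1\le Cn^{1/3}\varepsilon^{-10/3}$.

For the lower estimates in (a) and (b), let $T$ be the integer stated in the theorem. We may assume that $T\ge1$. In (a) we have $\lambda^2T\le10^{-4}$, so $\eta\le0.16$ and $\ln n\ge10$. Then

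$$\varepsilon\,(\pi^{-1}\ln T+2+4\rho)\le\pi^{-1}+0.2+0.0064<0.68\le1-2\eta,$$

and Theorem 13 applies. In (b) we have $\delta\le1/100$ and

$$\varepsilon\,(\pi^{-1}\ln T+3)\le(3\pi)^{-1}+0.3<0.6\le1-40\delta,$$

so Theorem 14 applies.

For (c), fix a positive integer $T<e^{\pi/\varepsilon-3\pi}$, if there is one. Then $\varepsilon(\pi^{-1}\ln T+3)<1$. Since $\delta\to0$ as $n\to\infty$, Theorem 14 applies for all large $n$. □

## 5 Application to Lagrangean Relaxation

Let $Z$ be nonempty, convex, and compact, and let $h$ be concave and continuous on $Z$. Relaxing linear constraints with residual $b-Az$, with multipliers restricted to $X$, gives the program [P] with

$$f(x)=\max_{z\in Z}\{h(z)+x^\top(b-Az)\}.$$

An evaluation is the solution of one Lagrangean subproblem. Choosing a metric amounts to rescaling and recombining the relaxed constraints.

Suppose that a certificate of accuracy $\varepsilon$ gives the weights $w_s$ to the linearizations from the subproblem solutions $z^s$. Then the average $\bar z=\sum_sw_sz^s$ satisfies

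$$h(\bar z)+\min_{x\in X}x^\top(b-A\bar z)\ge\mathtt{LBD}\ge f^*-\varepsilon.$$

By the minimax theorem, $f^*$ is the maximum over $Z$ of the penalized objective on the left. For well scalable duals, the procedures of Section 3 thus also recover an $\varepsilon$-optimal solution of the penalized primal program, without knowing how the constraints should be scaled. Conversely, the objective in Theorem 13 has this form, with $Z$ a simplex and $h=0$.

Table 1 compares the resulting counts. In particular, no method, deterministic or randomized, can match the guarantee of the best scaled subgradient scheme to within a polylogarithmic factor on all feasible sets.

**Table 1.** Worst-case number of evaluations for well scalable programs

| Metric and method | At $\varepsilon=1/\ln n$, up to powers of $\ln n$ | Over all $n$, up to powers of $\varepsilon$ |
|---|---|---|
| Known metric | $1$ | $1$ |
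| Unknown metric, randomized | $n^{1/3}$ | $e^{\pi/\varepsilon}$ |
| Unknown metric, deterministic | $n^{1/2}$ | $e^{\pi/\varepsilon}$ |

These results concern evaluations only, and we make no claim about the arithmetic cost of the procedures. The set (7) is generated by exponentially many paths, and particular feasible sets may be much easier. We have not determined the optimal dependence on $\varepsilon$ in Theorem 3(b).
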